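# Nearly linear time sampling under the rank likelihood for nonparanormal directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank likelihood removes the unknown margins from a nonparanormal model. Its price is a latent $n\times p$ Gaussian matrix whose columns must follow the observed ranks. Resampling this matrix one random entry at a time takes more than $n^3$ operations to mix, even for independent columns. We give a nearly linear alternative. For every rank matrix without ties, and every directed acyclic graph (DAG) model with $s$ edges and condition number $\kappa$, we sample the latent matrix to total variation error $\epsilon$ in $\kappa n(\kappa p+s)\,\mathrm{polylog}(\kappa np/\epsilon)$ expected real-arithmetic operations. Nothing is assumed about how the data were generated. The main step is a universal inequality that locates $n$ independent normal variables conditioned to be ordered. It also gives the probability of that ordering to relative error $\epsilon$, deterministically and in nearly linear time when the means have bounded average square.

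We then sample the whole posterior of the graph and its coefficients. Here we assume a correctly specified model, a known candidate DAG of bounded degree, and a regular prior restricted to diagonally dominant precision matrices. The cost is $np\,\mathrm{polylog}(np/\epsilon)$ operations plus $O(\log^2(np/\epsilon))$ Gaussian-data updates per node. The dimension may be as large as $\exp(n^c)$, the number of edges may be proportional to $p$, and no beta-min condition is needed.

**Keywords:** Data augmentation, Directed acyclic graph, Gaussian copula, Mixing time, Order constraints, Rank likelihood

## 1 Introduction

A nonparanormal vector becomes Gaussian after an unknown increasing transformation of each coordinate (Liu et al., 2009). Hoff (2007) proposed to base inference on the probability of the observed ranks, which does not involve these transformations. In fixed dimension this loses no semiparametric information (Hoff et al., 2014). Nazari and Arashi (2026) combine the rank likelihood with a sparse DAG and a horseshoe prior. They report that an iteration of their sampler costs about 1.6 times as much as an iteration for Gaussian data. This suggests that unknown margins are computationally almost free. We ask whether that is true of the total cost of an accurate sample.

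For the standard update it is not. Block B1 of their sampler, like Hoff's algorithm, redraws each latent entry between its two neighbours in rank. With independent columns, the random-scan version is the adjacent walk on the simplex after a change of variables. Its mixing time is of order $n^3\log n$ updates per column (Randall and Winkler, 2005; Caputo et al., 2020). The difficulty of the underlying integral has led to approximations (Pettitt, 1982; see the review in Hoff and Basu, 2026) and to substitute likelihoods (Smith et al., 2023).

Several other methods apply. Kalaitzis and Silva (2013) update whole columns by Hamiltonian Monte Carlo. Miwa et al. (2003) compute ordering probabilities by recursive integration on a grid. Truncated normal laws can be treated by exponential tilting (Botev, 2017; Cao and Katzfuss, 2023), by particle methods (Ridgway, 2016), or by general algorithms for convex sets (Cousins and Vempala, 2018). To our knowledge, none has been shown to reach a prescribed accuracy in nearly linear time.

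We prove three results.

1. **One column.** For any $\mu\in\mathbb R^n$, we compute the probability that $\mathcal N(\mu,I)$ is increasing and sample it conditionally on that event. The cost is $\sqrt{n(n+\|\mu\|^2)}$ up to logarithmic factors, including those in the accuracy (Theorem 6.1).
2. **The latent matrix.** For every data set without ties and every well-conditioned DAG model, we sample the latent matrix in time nearly linear in $n(p+s)$ (Theorem 6.2). For $s=O(p)$ this is optimal up to logarithms, since the output has $np$ entries.
3. **The full posterior.** Under correct specification, a bounded-degree candidate DAG and a regular prior on diagonally dominant models, $O(\log(np/\epsilon))$ latent draws suffice to sample the graph and its coefficients (Theorem 6.3).

Rapid mixing results for Gaussian DAGs, such as that of Zhou and Chang (2023), allow unknown orderings but rest on concentration of the posterior on one model. Our third result does not require such concentration.

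| Method | Target | Proved cost of a prescribed accuracy |
|---|---|---|
| Single-entry Gibbs, random scan | one column, $\mu=0$ | order $n^3\log n$ |
| Hamiltonian, tilting, particle and grid methods | column or matrix | no nearly linear bound known to us |
| General convex-set algorithms | latent matrix | polynomial, far from linear |
| Theorem 6.2 | latent matrix, any untied ranks | $\kappa n(\kappa p+s)$ times logarithms |
| Theorem 6.3, Cauchy slabs, Assumptions 1–3 | graph and coefficients | $np$ times logarithms |

**Organization.** Sections 2 and 3 fix notation and the model. Section 4 gives the key inequality for one column. Section 5 describes the algorithms, Section 6 states their guarantees, and Section 7 concludes. Proofs are in Appendix A. They do not use the asymptotic results of Nazari and Arashi (2026).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $Z_j\in\mathbb R^n$ for column $j$ of $Z$, and $\|Z\|_\Omega^2=\operatorname{tr}(Z\Omega Z^\top)$. Total variation and Wasserstein distances are denoted by TV, $W_1$ and $W_2$. Throughout, $n\ge2$ and $0<\epsilon<1/2$. Positive constants $c,C$ may change from line to line. They are universal, except that under Assumptions 1–3 they may depend on the constants in those assumptions.

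An *operation* is an arithmetic operation or comparison on real numbers, a uniform draw, or an evaluation of $\sqrt{\cdot}$, $\exp$, $\log$, $\Phi$ or $\Phi^{-1}$.

We use two standard facts.

**(F1)** (Bobkov and Ledoux, 2000.) Let the density of $\nu$ be $e^{-a\|x\|^2/2}$ times a log-concave function. Then $W_2^2(\nu',\nu)\le 2\,\mathrm{KL}(\nu'\|\nu)/a$ for all $\nu'$. Under $\nu$, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-at^2/2}$.

**(F2)** (Dobrushin, 1970; Föllmer, 1982.) Let $\nu,\nu'$ be laws on a finite product of Borel subsets of Euclidean spaces. Give the factors Euclidean or discrete metrics $\mathsf d_j$, and assume finite first moments. Suppose the full conditionals satisfy
$$W_1(\nu_j(\cdot|x),\nu_j(\cdot|x'))\le\sum_k\Gamma_{jk}\mathsf d_k(x_k,x_k'),$$
where $\Gamma\ge0$ has row sums below one. Put $e_j=\mathbb E_{\nu'}W_1(\nu_j(\cdot|x),\nu'_j(\cdot|x))$. Then some coupling of $\nu$ and $\nu'$ satisfies $\mathbb E\,\mathsf d_j\le\sum_{i\ge0}(\Gamma^ie)_j$ for all $j$.

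## 3 The model

The rows of the latent matrix $Z$ are independent $\mathcal N_p(0,\Omega^{-1})$, with
$$\Omega=(I-B)^\top D^{-1}(I-B).$$
Here $D$ is positive diagonal, and $B_{jk}\ne0$ exactly when the DAG contains $k\to j$. We observe the columnwise ranks $R$, which have no ties. They confine $Z$ to the cone $\Lambda=\Lambda_1\times\dots\times\Lambda_p$, where $\Lambda_j$ consists of the vectors ordered like column $j$. The rank likelihood is $\mathbb P_\Omega(Z\in\Lambda)$, and the law of $Z$ given the ranks is
$$\nu_\Omega(dZ)\propto e^{-\|Z\|_\Omega^2/2}\,\mathbf 1_\Lambda(Z)\,dZ.$$

For $z\sim\mathcal N_n(\mu,I)$, let $P(\mu)=\mathbb P(z_1<\dots<z_n)$, and let $\pi_\mu$ be the law of $z$ given this event. Sort the rows by column $j$. Under $\nu_\Omega$, the conditional law of $\Omega_{jj}^{1/2}Z_j$ given the other columns is then $\pi_\mu$, with
$$\mu=-\Omega_{jj}^{-1/2}\sum_{k\ne j}\Omega_{jk}Z_k.\tag{1}$$

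Rescaling columns does not change ranks. For the full posterior we therefore normalize $D=I$ and write $\Omega_B$ for the precision matrix. A prior $\Pi$ on $B$ gives
$$\Pi(dB\mid R)\propto\mathbb P_{\Omega_B}(Z\in\Lambda)\,\Pi(dB).$$
The graph is the zero pattern of $B$.

## 4 The rank likelihood of one column

Fix $\mu$ and put $N=n+\|\mu\|^2$. The *centre* of $\mu$ is the increasing vector $m$ that minimizes
$$F(m)=\tfrac12\|m-\mu\|^2-\sum_{k<n}\log(m_{k+1}-m_k).$$
Write $\delta_k=m_{k+1}-m_k$, $\lambda_k=1/\delta_k$ and $\lambda_0=\lambda_n=0$. The centre is characterized by
$$b_k:=\mu_k-m_k=\lambda_k-\lambda_{k-1}.\tag{2}$$
Summation by parts gives $\langle b,x\rangle=-\sum_{k<n}\lambda_k(x_{k+1}-x_k)$ for all $x$. Taking $x=m$ yields
$$\|m\|^2+\|b\|^2=\|\mu\|^2+2(n-1)\le2N.\tag{3}$$

Let $g(x)=e^{-x^2/2}$ and $q_k(y)=\lambda_ke^{-\lambda_ky-1}\mathbf 1\{y>-\delta_k\}$. The density $q_k$ has mean zero and variance $\delta_k^2$. Expanding $\|x-b\|^2$ shows that under $\pi_\mu$ the vector $x=z-m$ has density proportional to
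$$G(x)=\prod_{k\le n}g(x_k)\prod_{k<n}q_k(x_{k+1}-x_k).$$
Define
$$T_kf=g\cdot(q_k*f),\qquad\alpha_1=g,\qquad\gamma_k=q_k*\alpha_k,\qquad\alpha_{k+1}=g\gamma_k,\qquad A_k=\|\alpha_k\|_1.$$
Then $\int G=A_n$, and
$$P(\mu)=(2\pi)^{-n/2}e^{\,n-1-\|b\|^2/2}A_n\prod_{k<n}\delta_k.\tag{4}$$

This change of measure is in the spirit of Barvinok and Hartigan (2010) and Botev (2017). The new point is that it centres every step of the recursion to within a universal constant.

**Proposition 4.1.** *Let $\delta_1,\dots,\delta_{n-1}$ be any positive numbers. Define $v_1=1$ and $1/v_{k+1}=1+1/(v_k+\delta_k^2)$. Then:*

*(a) $\sup\gamma_k\le e^{3/2}\gamma_k(0)$.*

*(b) $\int_{|x|>t\sqrt{v_k}}\alpha_k\le Ce^{-ct}A_k$ for all $t>0$.*

*(c) $\|T_{l-1}\cdots T_kf\|_1/A_l\le e^3\sqrt n\,\|f\|_1/A_k$ for $k<l\le n$ and integrable $f$.*

*(d) If the $\delta_k$ come from the centre of $\mu$, then $\sum_k\sqrt{v_k}\le C\sqrt{N\log N}$.*

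If the $q_k$ were symmetric and log-concave, (a) would hold with constant one. Here they are all skewed in the same direction, and (a) says that the resulting bias does not accumulate.

## 5 Posterior computation

### 5.1 One column

Let $\varphi_k$ be the $\mathcal N(0,1/k)$ density. Completing the square gives
$$g(x)\varphi_k(x-y)=\sqrt{\tfrac k{k+1}}\;e^{-ky^2/(2k+2)}\,\varphi_{k+1}\bigl(x-\tfrac k{k+1}y\bigr).$$
So if $a_k=\rho_k*\varphi_k$ for a positive measure $\rho_k$, then $\hat a_{k+1}:=T_ka_k$ equals $\hat\rho_{k+1}*\varphi_{k+1}$. Here $\hat\rho_{k+1}$ is the image under $y\mapsto ky/(k+1)$ of
$$\sqrt{\tfrac k{k+1}}\;e^{-ky^2/(2k+2)}\,(q_k*\rho_k)(y)\,dy.\tag{5}$$

We keep the number of atoms small by matching moments. This device is used for normal mixtures by Ghosal and van der Vaart (2001), and inside a recursion by Litterer and Lyons (2012).

**Algorithm 1** (with $r=\lceil C\log(n/\epsilon)\rceil$).

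1. Find a vector $m$ that is the exact centre of some $\mu'$ with $\|\mu'-\mu\|\le\epsilon/(20\sqrt N)$, using Lemma A.3. Replace $\mu$ by $\mu'$.
2. Let $\rho_1$ be a mass $\sqrt{2\pi}$ at zero. For $k=2,\dots,n$, restrict $\hat\rho_k$ to $[-r\sqrt{v_k},r\sqrt{v_k}]$. Cut this interval into the fewest cells of length at most $n^{-1/2}$. On each cell replace the measure by its $r$-point Gauss quadrature rule. Call the result $\rho_k$.
3. Report (4) with $\|a_n\|_1$ in place of $A_n$.
4. Draw $x_n$ with density proportional to $a_n$. For $k=n-1,\dots,1$, draw $x_k$ with density proportional to $a_k(x)q_k(x_{k+1}-x)$. Return $m+x$.

### 5.2 The latent matrix

**Algorithm 2.** Rescale the columns so that $\Omega$ has unit diagonal, and let $\kappa$ be the condition number of the rescaled matrix. Put $\tau=(\kappa np/\epsilon)^C$ and start at $Z=0$. Repeat the following $\lceil C\kappa p\log(\kappa np/\epsilon)\rceil$ times, and then undo the rescaling.

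1. Choose $j$ uniformly and compute $\mu$ from (1). If $\|\mu\|>\tau$, stop with an arbitrary output.
2. Redraw column $j$ by Algorithm 1 with accuracy $\tau^{-3}$.

### 5.3 The graph and its coefficients

Suppose $\Pi$ is a product of row priors $\Pi_j$ conditioned on a set $\mathcal U$ that contains $0$. Let $e^{h_j(\cdot\,;w)}$ be the density, relative to $\Pi_j$, of the image of $\Pi_j$ under coordinatewise multiplication by a positive vector $w$.

Give node $j$ a variable $\xi_j=(\beta_j,\sigma_j)$. The ordinary regression posterior for Gaussian data $Z$ is
$$P_j^Z(d\xi_j)\propto\sigma_j^{-n-1}\exp\Bigl\{-\frac{\|Z_j-\sum_k\beta_{jk}Z_k\|^2}{2\sigma_j^2}\Bigr\}\Pi_j(d\beta_j)\,d\sigma_j.$$
Put $B(\xi)_{jk}=\beta_{jk}\sigma_k/\sigma_j$ and $H(\xi)=\sum_jh_j\bigl(\beta_j;(\sigma_j/\sigma_k)_k\bigr)$. Define
$$Q^Z(d\xi)\propto e^{H(\xi)}\,\mathbf 1\{B(\xi)\in\mathcal U\}\prod_jP_j^Z(d\xi_j).$$

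To interpret $Q^Z$, condition the joint posterior of the coefficients and the latent matrix on the directions of the columns. Write the columns as $Z_j/\sigma_j$, which contributes the Jacobian $\prod_j\sigma_j^{-n-1}$. The conditional law of $\xi$ is then $Q^Z$. Hence the *ideal step*
$$Z\sim\nu_{\Omega_B},\qquad\xi\sim Q^Z,\qquad B\leftarrow B(\xi)\tag{6}$$
preserves $\Pi(\cdot\mid R)$. Also, the law of $B(\xi)$ under $Q^Z$ does not change when the columns of $Z$ are rescaled. This is parameter-expanded data augmentation (Liu and Wu, 1999).

A *node update* proposes $\xi_j'\sim P_j^Z$ and accepts with probability $\min\{1,e^{H(\xi')-H(\xi)}\}\mathbf 1\{B(\xi')\in\mathcal U\}$.

**Algorithm 3** (with $\ell=\log(np/\epsilon)$).

1. Arrange independent standard normals according to the ranks. Fit each column on its candidate parents by least squares, obtaining $\hat\xi$. Set $B=B(\hat\xi)$, or $B=0$ if $B(\hat\xi)\notin\mathcal U$.
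2. Repeat $\lceil20\ell\rceil$ times:
   - draw $Z$ from $\nu_{\Omega_B}$ by Algorithm 2, with accuracy $e^{-6\ell}$;
   - starting from $\beta=B$ and $\sigma=1$, run $\lceil20\ell\rceil$ sweeps of node updates;
   - set $B=B(\xi)$.

## 6 Theoretical properties

### 6.1 Assumptions

The following assumptions are used only in Theorem 6.3.

**Assumption 1** (Candidate graph). The matrix $B$ is supported on a known DAG $\mathcal H$ in which every node meets at most $d$ edges, for a constant $d\ge1$.

Let $\mathcal U(M,\theta)$ be the set of such $B$ with $\max|B_{jk}|\le M$ and
$$\sum_{k\ne j}|(\Omega_B)_{jk}|\le\theta\,(\Omega_B)_{jj}\quad\text{for all }j.$$

**Assumption 2** (Diagonal dominance). There are constants $M_0<M$ and $\theta_0<\theta<1$ such that $\mathcal U=\mathcal U(M,\theta)$ and the data follow the model with some $B_0\in\mathcal U(M_0,\theta_0)$.

**Assumption 3** (Prior). The prior is $\bigotimes_j\Pi_j$ conditioned on $\mathcal U$. For a constant $K$ and all $j,\beta,w$,
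$$|h_j(\beta;w)|\le K\sum_k|\log w_k|,\qquad\Pi_j\bigl(\|\beta-B_{0j}\|\le n^{-1/2}\bigr)\ge(np)^{-K}.$$

Multiplying a Cauchy or half-Cauchy variable by $w$ changes its log-density by at most $|\log w|$. Assumption 3 therefore covers independent edge indicators with inclusion probability at least $(np)^{-C}$, combined with either Cauchy slabs or horseshoe slabs with a node-level global scale. For the horseshoe, the factors $w_k$ are absorbed by the local scales.

### 6.2 Main results

The first result concerns a single column.

**Theorem 6.1.** *Let $\mu\in\mathbb R^n$ and $N=n+\|\mu\|^2$. Algorithm 1 uses at most $\sqrt{nN}\log^C(N/\epsilon)$ operations. It returns a deterministic number $\hat P$ with $|\log\hat P-\log P(\mu)|\le\epsilon$, and a random vector whose law is within $\epsilon$ of $\pi_\mu$ in total variation.*

When $\mu$ is a linear predictor sorted by the response, $P(\mu)$ is the regression rank likelihood of Pettitt (1982). The second result replaces the latent block in the samplers of Hoff (2007) and Nazari and Arashi (2026).

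**Theorem 6.2.** *Let $R$ be any $n\times p$ rank matrix without ties. Let $\Omega=(I-B)^\top D^{-1}(I-B)$ come from a DAG with $s$ edges, and let $\kappa$ be its condition number after rescaling to unit diagonal. The output of Algorithm 2 is within $\epsilon$ of $\nu_\Omega$ in total variation. The expected number of operations is at most*
$$\kappa\,n\,(\kappa p+s)\log^C(\kappa np/\epsilon).$$

Ascolani et al. (2024) showed that about $\kappa p$ exact block updates suffice for strongly log-concave targets. We give a short coupling proof for our setting. The new ingredient is the cost of each update.

The third result treats the full posterior.

**Theorem 6.3.** *Under Assumptions 1–3 there are constants $c,C,n_0$ with the following property. Suppose $n\ge n_0$ and $\ell=\log(np/\epsilon)\le n^c$. With probability at least $1-\epsilon$ over the data, the output of Algorithm 3 is within $\epsilon$ of $\Pi(\cdot\mid R)$ in total variation. The algorithm uses at most $Cp\ell^2$ node updates and $np\,\ell^C$ expected further operations.*

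*For independent edge indicators with standard Cauchy slabs, the node updates can be implemented so that the total expected cost is at most $np\,\ell^C$.*

**Remark 6.4** (Scope). Theorem 6.3 permits any number of edges near the detection threshold, so the posterior need not select one graph. Its prior differs from that of Nazari and Arashi (2026) in three ways: the innovation variances are normalized, the edge probability has no hyperprior, and the support is restricted to $\mathcal U$. All three theorems count real-number operations. We do not analyse rounding error, have not optimized the constants, and report no numerical experiments.

## 7 Discussion

For continuous data and sparse, well-conditioned models, the latent step of rank-likelihood inference costs little more than writing down its output. This holds whether or not the copula is Gaussian. In the setting of Theorem 6.3, the entire posterior costs that much plus a polylogarithmic number of Gaussian analyses.

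Three questions remain open. First, the reduction to single columns is valid with ties, but Proposition 4.1 needs a total order. Second, diagonal dominance is used to make the influence of one column on the others summable, and we do not know whether a bounded spectrum suffices. Third, Theorem 6.3 does not address the search over orderings or over unrestricted parent sets.

## Appendix A. Proofs

### A.1 Lemmas for Proposition 4.1

The functions $\alpha_k$ and $\gamma_k$ are positive and log-concave, since products and convolutions preserve log-concavity. Differentiating the convolution gives
$$\alpha_k(x+\delta_k)=\gamma_k(x)+\delta_k\gamma_k'(x).\tag{7}$$
Let $y_l\sim q_l$ be independent, and put $S_i=y_i+\dots+y_k$ and $S=\sum_{i\le k}S_i$. Unrolling the recursion gives
$$\gamma_k(x)=\mathbb E\prod_{i\le k}g(x-S_i)=e^{-kx^2/2}\,\mathbb E\bigl[e^{xS-\sum_iS_i^2/2}\bigr].\tag{8}$$
Thus $\gamma_k$ is analytic and $e^{kx^2/2}\gamma_k$ is log-convex.

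The next property is a whole-line analogue of the condition behind the GHS inequality (Ellis et al., 1976).

**Lemma A.1.** *The functions $(\log\alpha_k)'$ and $(\log\gamma_k)'$ are convex.*

*Proof.* The claim holds for $\alpha_1$, and it passes from $\gamma_k$ to $\alpha_{k+1}$. Assume it for $\alpha_k$. Put
$$w(x)=(\log\alpha_k)'(x+\delta_k),\qquad u=\lambda_k+(\log\gamma_k)'.$$
By (7), $u(x)=\lambda_k\alpha_k(x+\delta_k)/\gamma_k(x)>0$. Hence $(\log u)'=w-u+\lambda_k$. Differentiate twice and use $w''\ge0$ and $u'\le0$:
$$u'''=\Bigl(\frac{3u'}u-u\Bigr)u''+uw''-\frac{2(u')^3}{u^2}\ \ge\ \Bigl(\frac{3u'}u-u\Bigr)u''.$$
So $u''$ times a positive integrating factor is nondecreasing. If $u''(x_0)<0$, then $u''<0$ on $(-\infty,x_0]$.

By (8), $u'(x)=-k+\operatorname{Var}_x(S)$, where the variance is under the law tilted by the integrand of (8). Since $S$ is bounded below, this variance tends to zero as $x\to-\infty$. We would get $u'(x_0)<-k$, which is impossible. ∎

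**Lemma A.2.** *The mode of $\gamma_k$ is at most zero.*

*Proof.* For $t\in[0,1]$ consider the density proportional to $g^t\gamma_k$. Let $a$, $v$ and $\mu_3$ be its mean, variance and third central moment. Let $w$ be its logarithmic derivative, which is convex.

The polynomial $U(x)=(x-a)^2-\mu_3(x-a)/v-v$ is orthogonal to affine functions and has two real roots. Subtracting from $w$ its secant through these roots leaves a function with the sign of $U$. Hence
$$0\le\mathbb E[wU]=-\mathbb E\,U'=\mu_3/v.$$
It follows that $da/dt=-av-\mu_3/2\le-av$, so a nonpositive mean stays nonpositive as $t$ increases.

Convolution with $q_k$ preserves the mean. By induction, each normalized $\gamma_k$ has mean $a\le0$. Jensen's inequality gives $w(a)\le\mathbb Ew=0$, so the mode is at most $a$. ∎

### A.2 Proof of Proposition 4.1

*Part (a).* Since $g\le g(0)=1$, the bound passes from $\gamma_k$ to $\alpha_{k+1}$. It holds for $\alpha_1$. Assume it for $\alpha_k$ and drop the index $k$. Let $x^*\le0$ be the mode of $\gamma$, and let $w=(\log\gamma)'$. By (7), $w>-1/\delta$. So moving right by at most $\delta$ reduces $\gamma$ by a factor of at most $e$.

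If $x^*\ge-\delta$, this already proves (a).

If $\gamma$ is convex on $[-\delta,0]$, then (7) gives
$$\gamma(0)\ge\gamma(-\delta)+\delta\gamma'(-\delta)=\alpha(0)\ge e^{-3/2}\sup\alpha\ge e^{-3/2}\sup\gamma.$$

In the remaining case some $x\in[-\delta,0]$ has $x>x^*$ and $\gamma''(x)<0$, that is, $w(x)^2<|w'(x)|$. Lemma A.1 gives $|w'|\ge|w'(x)|$ on $[x^*,x]$. Therefore
$$\log\frac{\gamma(x^*)}{\gamma(x)}=\int_{x^*}^x|w|\le\frac1{|w'(x)|}\int_{x^*}^x|ww'|=\frac{w(x)^2}{2|w'(x)|}<\frac12.$$
Moving from $x$ to $0$ costs at most one more factor of $e$.

*Part (b).* Let $f$ be a log-concave density with $f(0)\ge e^{-3/2}\sup f$. Put $l=e^{5/2}/\sup f$ and $V=\int x^2f$. The interval $\{f\ge f(0)/e\}$ contains $0$ and has length at most $l$. Hence $f(x)\le f(0)e^{-|x|/l}$ for $|x|>l$. Together with $f\le e^{5/2}/l$, this gives
$$cl^2\le V\le Cl^2,\qquad\int_{|x|>t\sqrt V}f\le Ce^{-ct}.$$
The set $\{|x^2-V|\le y\}$ has length at most $2\sqrt{2y}$. Taking $y=cl^2$ shows that $\operatorname{Var}_f(x^2)\ge cV^2$.

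By (a), these bounds apply to $f\propto g^t\gamma_k$ for $t\in[0,1]$. So
$$dV/dt=-\tfrac12\operatorname{Var}(x^2)\le-c_0V^2$$
for a universal $c_0\in(0,1]$. If $V_k$ is the second moment of $\alpha_k/A_k$, we obtain
$$1/V_{k+1}\ge c_0+1/(V_k+\delta_k^2).$$
Induction gives $V_k\le v_k/c_0$, and (b) follows.

*Part (c).* Write $\int T_{l-1}\cdots T_kf=\int f\psi$. The function $x\mapsto\psi(-x)$ is the function $\gamma_{l-k}$ for the reversed sequence $\delta_{l-1},\dots,\delta_k$. So (a) gives $\sup\psi\le e^{3/2}\psi(0)$. It also gives $A_k\le\sqrt{2\pi}\,e^{3/2}\alpha_k(0)$.

By (8), $e^{lx^2/2}\alpha_k\psi$ is convex. Jensen's inequality yields
$$A_l=\int\alpha_k\psi\ge\sqrt{2\pi/l}\;\alpha_k(0)\psi(0).$$
Thus $\sup\psi\le e^3\sqrt n\,A_l/A_k$. This proves (c), because the $T_i$ are positive operators.

*Part (d).* The map $x\mapsto x/(1+x)$ on $[0,\infty)$ is increasing, 1-Lipschitz and bounded by one. It sends $1/i$ to $1/(i+1)$. Induction on $i$ therefore gives
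$$v_{k+1}\le\frac1i+\sum_{l=k-i+2}^k\delta_l^2\qquad(1\le i\le k+1).$$
Define the maximal function
$$b_k^*=1+\max_{i\le k}\frac1i\sum_{l=k-i+1}^k|b_l|,$$
and take $i=\lceil\lambda_k/(2b_k^*)\rceil$. By (2), $i\le k$, and $\lambda_l\ge\lambda_k/2$ for each of the $i-1$ indices in the first sum. Since also $v_{k+1}\le1$, we get
$$v_{k+1}\le4b_k^*\min(\delta_k,1).$$

The Hardy–Littlewood maximal inequality and (3) give $\|b^*\|\le C\sqrt N$. By Cauchy–Schwarz,
$$\Bigl(\sum_{k<n}\sqrt{v_{k+1}}\Bigr)^2\le4\sum_{k<n}b_k^*(1+|m_k|)\cdot\sum_{k<n}\frac{\min(\delta_k,1)}{1+|m_k|}.$$
The first sum on the right is at most $CN$. The intervals $(m_k,m_k+\min(\delta_k,1))$ are disjoint, so the second is at most
$$2\int_{-\sqrt{2N}}^{\sqrt{2N}}\frac{dx}{1+|x|}\le C\log N.\qquad∎$$

### A.3 Lemmas for Theorem 6.1

The next lemma combines piecewise linear refinement (compare Hochbaum and Shanthikumar, 1990) with a standard dynamic program (compare Booth and Tarjan, 1993).

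**Lemma A.3.** *For $0<\eta<1/2$, one can find in $n\log^C(N/\eta)$ operations the exact centre of a vector $\mu'$ with $\|\mu'-\mu\|\le\eta$.*

*Proof.* By (2), any increasing $m$ is the centre of $\mu+\nabla F(m)$. By (2) and (3), the minimizer of $F$ lies in the convex set
$$|m_k|\le N,\qquad1/(2N)\le\delta_k\le2N.$$
On this set the Hessian of $F$ is between $I$ and $17N^2I$. It is therefore enough to minimize $F$ there to within $(\eta/N)^C$. Start from $m_k=k/n$, where the optimality gap is at most $N^C$.

The function $F$ is a sum of $2n-1$ convex, $2N$-Lipschitz functions of one variable. For such a term $f$, let $x_0$ be its current argument and $x^*$ its argument at the optimum. Let $\tilde f\ge f$ be its linear interpolant with knots at $x_0$, at the points $x_0\pm2^i\zeta$ ($i\ge0$) in its domain, and at the ends of the domain.

If $|x^*-x_0|\ge\zeta$, there is a knot between $(x_0+x^*)/2$ and $x^*$. Convexity then gives
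$$\tilde f\bigl((x_0+x^*)/2\bigr)\le\bigl(f(x_0)+f(x^*)\bigr)/2.$$
Otherwise this holds up to an error $2N\zeta$. Minimizing the interpolated objective thus halves the gap, up to an error $4nN\zeta$. With $\zeta$ a small enough power of $\eta/N$, it suffices to do $O(\log(N/\eta))$ rounds.

Each round minimizes a convex piecewise linear function $\sum f_k(m_k)+\sum e_k(m_{k+1}-m_k)$ with $O(n\log(N/\eta))$ knots. Its value functions satisfy $V_{k+1}=f_{k+1}+(V_k\,\square\,e_k)$, where $\square$ is infimal convolution. The graph of $\partial V_k$ is a monotone staircase, which changes as follows.

- Adding a function with one knot translates the staircase and inserts one vertical segment.
- Infimal convolution with one linear piece translates it and inserts one horizontal segment.
- Restricting the domain cuts off its ends.

Store the segments in a balanced search tree with subtree sums. Each change then takes logarithmic time, and undoing the changes in reverse order recovers the minimizer. ∎

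**Lemma A.4.** *There is a coupling of $z\sim\pi_\mu$ and $z'\sim\pi_{\mu'}$ with*
$$\mathbb E\|z-z'\|^2\le\langle\mu-\mu',\mathbb E(z-z')\rangle\le\|\mu-\mu'\|^2.$$
*Also, $\mathrm{TV}(\pi_\mu,\pi_{\mu'})\le\|\mu-\mu'\|/2$.*

*Proof.* The middle term is the sum of the two Kullback–Leibler divergences between the laws. Applying (F1) in both directions and averaging gives the first inequality. The second follows from the first by Cauchy–Schwarz. Pinsker's inequality gives the last claim. ∎

### A.4 Proof of Theorem 6.1

*Step 1: Changing the mean.* Lemma A.4 with $\mu'=0$ gives
$$\|\nabla\log P(\mu)\|=\|\mathbb Ez-\mu\|\le2\|\mu\|+\sqrt n.$$
Step 1 of the algorithm therefore changes $\log P$ by at most $\epsilon/2$. It changes $\pi_\mu$ by at most $\epsilon/2$ in total variation. From now on $m$ is the exact centre.

*Step 2: One cell.* Skip cells of zero mass. Map any other cell to $[-1,1]$ and normalize its mass to one. The moments of order below $2r$ determine an $r\times r$ Jacobi matrix $J$ (Golub and Welsch, 1969). Its spectrum lies in $[-1,1]$, and $(J^i)_{11}$ equals the $i$th moment for $i<2r$.

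Exact eigenvalues are not needed. After $O(r^3)$ classical Jacobi rotations we have an orthogonal $O$ such that the off-diagonal part of $O^\top JO$ has norm at most $4^{-r}/(2r)$. Use the diagonal entries as nodes and the $O_{1i}^2$ as weights. This is a probability measure on $[-1,1]$ that matches each of those moments to within $4^{-r}$.

Return to the original scale. Expand $\varphi_k(\cdot-y)$ in $L^1$ about the midpoint of the cell, to order $2r-1$. We have $\|\varphi_k^{(i)}\|_1\le k^{i/2}\sqrt{i!}$, and the cell has radius at most $1/(2\sqrt n)$. So the remainder is at most $4^{-r}$, and the coefficient of the $i$th normalized moment has norm at most $2^{-i}$. Quadrature therefore changes the mixture by at most $4^{1-r}$ times the mass of the cell.

*Step 3: Propagation.* Write $a_k=\hat a_k-d_k+e_k$. Here $d_k\ge0$ is the discarded part and $e_k$ is the quadrature error, so $\|e_k\|_1\le4^{1-r}\|\hat a_k\|_1$. By positivity,
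$$\hat a_k\le\alpha_k+\sum_{2\le i<k}T_{k-1}\cdots T_i|e_i|.$$
Suppose $\|\hat a_i\|_1\le2A_i$ for $i<k$. By Proposition 4.1(c), the sum has mass at most $Cn^{3/2}4^{-r}A_k\le A_k$. This continues the induction.

A normal component centred outside $[-r\sqrt{v_k},r\sqrt{v_k}]$ has at least half its mass outside that interval. Hence $\|d_k\|_1\le2\int_{|x|>r\sqrt{v_k}}\hat a_k$. With Proposition 4.1(b), this gives
$$\|a_k-\hat a_k\|_1\le Cn^{3/2}e^{-cr}A_k.\tag{9}$$

*Step 4: The output.* Backward sampling produces the density proportional to
$$\tilde G(x)=G(x)\prod_{k=2}^n\frac{a_k(x_k)}{\hat a_k(x_k)},$$
and $\int\tilde G=\|a_n\|_1$. Insert the ratios one at a time, in increasing order of $k$. The $k$th insertion changes the function in $L^1$ by
$$\bigl\|T_{n-1}\cdots T_k|a_k-\hat a_k|\bigr\|_1.$$
By (9) and Proposition 4.1(c), $\|\tilde G-G\|_1\le Cn^3e^{-cr}A_n$. The choice of $r$ gives both accuracy claims.

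*Step 5: Cost.* The measure $\rho_k$ has at most $r(1+2r\sqrt{nv_k})$ atoms. The function $(q_k*\rho_k)(y)$ is $e^{-\lambda_ky}$ times a step function with one jump per atom, and prefix sums give its values. So (5) is piecewise Gaussian.

Merge its breakpoints with the new cell boundaries. The moments on each piece then follow from $\Phi$ by integration by parts. Each backward draw is from a mixture of truncated normals with one component per atom. The total cost is $r^C\sum_k(1+\sqrt{nv_k})$. Proposition 4.1(d) and Lemma A.3 finish the proof. ∎

### A.5 Proof of Theorem 6.2

After rescaling, the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$, and (1) reads $\mu_j(Z)=Z_j-(Z\Omega)_j$. First consider exact column updates, with no stopping rule.

*Step 1: Contraction.* Run a second chain $Z'$ started from $\nu_\Omega$. Use the same indices and the coupling of Lemma A.4. Put $\Delta=Z-Z'$ and
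$$\mathcal V=\|\Delta\|_\Omega^2+\|\Delta\|_I^2\le2\kappa\|\Delta\|_\Omega^2.$$
The part of $\mathcal V$ that depends on column $j$ is $2\langle\Delta_j,\Delta_j-\mu_j(\Delta)\rangle$. Before that column is updated, this equals $2\langle\Delta_j,(\Delta\Omega)_j\rangle$. Afterwards its expectation is nonpositive, by Lemma A.4. Averaging over $j$ gives
$$\mathbb E\mathcal V_{t+1}\le\mathbb E\mathcal V_t-\frac2p\,\mathbb E\|\Delta\|_\Omega^2\le\Bigl(1-\frac1{\kappa p}\Bigr)\mathbb E\mathcal V_t.$$
Since $\Lambda$ is a cone, $\|Z'\|_\Omega^2$ has the $\chi^2_{np}$ law. Hence $\mathbb E\mathcal V_0\le2\kappa np$, and $\mathbb E\|Z\|_\Omega^2\le6\kappa np$ at all times.

*Step 2: Coalescence.* After $t$ steps, switch to maximal couplings for $t'=\lceil p\log(4p/\epsilon)\rceil$ steps. While these couplings succeed, columns of $\Delta$ are only replaced by zero. So $\|\mu_j(\Delta)\|\le\sqrt{p\mathcal V_t}$ during this phase.

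By Lemma A.4, some coupling fails with probability at most $t'\sqrt{p\,\mathbb E\mathcal V_t}$. Some column is missed with probability at most $\epsilon/4$. Thus the $T=O(\kappa p\log(\kappa np/\epsilon))$ steps of the algorithm bring the exact chain within $\epsilon/2$ of $\nu_\Omega$.

*Step 3: Cost.* We have $(1-x)^2\le\kappa x$ on $[1/\kappa,\kappa]$, so $\sum_j\|\mu_j(Z)\|^2\le\kappa\|Z\|_\Omega^2$. At each step of the exact chain, therefore, $\mathbb E\|\mu\|^2\le6\kappa^2n$. By Theorem 6.1, a call with this $\mu$ has expected cost $\kappa n$ times logarithmic factors.

The algorithm can be coupled to agree with the exact chain until it stops, except with probability $T\tau^{-3}$. The exact chain meets the stopping condition with probability at most $6T\kappa^2n/\tau^2$. Both probabilities are below $\epsilon/4$. Every call costs at most $n\tau\log^C\tau$, so the exceptional event contributes negligibly to the expected cost.

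Finally, maintain the residual matrix $Z(I-B)^\top$. Computing $\mu_j$ and updating the residuals costs $O(n)$ for node $j$ and for each of its children. On average this is $O(n(1+s/p))$ per step. Multiplying the costs per step by $T$ proves the bound. ∎

### A.6 Lemmas for Theorem 6.3

Assumptions 1–3 are now in force, $n$ is large, and $\ell\le n^c$ with $c$ small.

Call two nodes *close* if their distance in the skeleton of $\mathcal H$ is at most two. Each node is close to at most $(d+1)^2$ nodes. For $B\in\mathcal U$, the matrix $\Omega_B$ vanishes off close pairs, and its diagonal lies in $[1,C]$. Its eigenvalues lie in $[1-\theta,C]$.

Let $\Sigma_0=\Omega_{B_0}^{-1}$, with correlation matrix $\mathsf C$. Let $Y$ be the true latent sample, scaled to unit population variances. Put
$$t_n=n^{1/6}\sqrt\ell,\qquad E_{jk}=Y_k-\mathsf C_{jk}Y_j.$$
Let $\bar Y_j$ be the mean of the standard normal law restricted to $\Lambda_j$.

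**Lemma A.5.** *With probability at least $1-\epsilon$, the following hold for all close $j,k$ and all $z\in\Lambda_j$:*
$$|\langle Y_j,Y_k\rangle/n-\mathsf C_{jk}|\le C\sqrt{\ell/n},\qquad\|Y_j-\bar Y_j\|\le C\sqrt\ell,$$
$$|\langle E_{jk},z-Y_j\rangle|\le Ct_n\bigl(\|z-Y_j\|+t_n\bigr).$$

*Proof.* It suffices to bound the failure probability for each pair by $Ce^{-3\ell}$. The first claim is Bernstein's inequality.

The variances of the $n$ standard normal order statistics sum to at most $C\log n$ (Bobkov and Ledoux, 2019, obtain the order $\log\log n$). Sorting is 1-Lipschitz, so (F1) gives the second claim.

For the third claim we use an argument from isotonic regression (Bellec, 2018). Condition on $Y_j$, which is independent of $E_{jk}$. We may assume $\|Y_j\|_\infty\le C\sqrt\ell$. Split the range of $Y_j$ into $J=\lceil n^{1/3}\rceil$ equal intervals, and round each entry to the midpoint of its interval. The resulting vector $y$ satisfies $\|Y_j-y\|\le Ct_n$.

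Both $z-y$ and $Y_j-y$ lie in the cone of vectors that are nondecreasing in rank within each of the $J$ blocks. The projection of a standard normal vector on the monotone cone of $\mathbb R^i$ has mean squared norm $1+\frac12+\dots+\frac1i$ (Amelunxen et al., 2014). By (F1), the projections of $\pm E_{jk}$ on our cone have norm at most $C\sqrt{J\ell}\le Ct_n$ with the required probability. Apply this to $z-y$ and to $Y_j-y$, and subtract. ∎

We work on this event from now on. The next lemma shows that every $B\in\mathcal U$ produces nearly the same latent columns, up to scale.

**Lemma A.6.** *For each $B\in\mathcal U$ there is a vector $u\in[c,C]^p$ with*
$$\max_j|u_j-\Sigma_{0,jj}^{1/2}|\le C\max_{j,k}|(B-B_0)_{jk}|$$
*and the following properties. For $Z\sim\nu_{\Omega_B}$ we have $\max_j\mathbb E\|Z_j-u_jY_j\|\le Ct_n$, and*
$$\max_j\|Z_j-u_jY_j\|\le Ct_n\tag{10}$$
*with probability at least $1-e^{-10\ell}$. Under (10), the uncentred sample correlations of close columns of $Z$ are within $Ct_n^2/n$ of those of $Y$.*

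*Proof.* Write $\Omega=\Omega_B$, and let $\circ$ denote the entrywise product.

*Step 1: The scales.* The matrix $\Omega\circ\mathsf C$ is diagonally dominant. Let $u$ minimize $\frac12u^\top(\Omega\circ\mathsf C)u-\sum_j\log u_j$, so that
$$u_j\sum_k\Omega_{jk}\mathsf C_{jk}u_k=1.\tag{11}$$
At the largest coordinate, (11) gives $(1-\theta)u_j^2\le1$. It then gives $u_j\ge c$ for all $j$.

For $B_0$ the solution is $u_j^0=\Sigma_{0,jj}^{1/2}$. Subtracting the two systems yields
$$\bigl[\Omega\circ\mathsf C+\operatorname{diag}\bigl(1/(u_ju_j^0)\bigr)\bigr](u-u^0)=\bigl((\Omega_{B_0}-\Omega)\circ\mathsf C\bigr)u^0.$$
Diagonal dominance gives the stated bound on $u-u^0$.

*Step 2: One column.* Set $Z_k=u_kY_k$ for $k\ne j$. Put
$$\omega=u_j^2\Omega_{jj}\in[c,C],\qquad E=\sum_{k\ne j}u_ju_k\Omega_{jk}E_{jk}.$$
By (11), the conditional law of $z=Z_j/u_j$ is the standard normal law on $\Lambda_j$, reweighted by
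$$\exp\bigl\{\tfrac12(1-\omega)\|z-Y_j\|^2-\langle E,z-Y_j\rangle\bigr\}.$$
Before reweighting, $\|z-Y_j\|$ exceeds $C\sqrt\ell+x$ with probability at most $e^{-x^2/2}$. By Lemma A.5, the mean of the weight is therefore at least $e^{-Ct_n^2}$.

After reweighting, the shell $x\le\|z-Y_j\|<x+1$ has probability at most
$$\exp\bigl(-\omega x^2/2+Ct_nx+Ct_n^2\bigr).$$
Hence $\mathbb E\|z-Y_j\|\le Ct_n$.

*Step 3: All columns.* Step 2, (1) and Lemma A.4 give
$$\mathbb E\|Z_j-u_jY_j\|\le Ct_n+\sum_{k\ne j}\frac{|\Omega_{jk}|}{\Omega_{jj}}\,\mathbb E\|Z_k-u_kY_k\|.$$
Taking the maximum over $j$ bounds these means by $Ct_n/(1-\theta)$. Now (F1) and a union bound give (10).

*Step 4: Correlations.* Write $Z_j/u_j=Y_j+\eta_j$. By Taylor's formula, the correlation of columns $j$ and $k$ changes by
$$\frac{\langle\eta_j,Y_k-\hat c\,Y_j\rangle}{\|Y_j\|\|Y_k\|},\qquad\hat c=\frac{\langle Y_j,Y_k\rangle}{\|Y_j\|^2},$$
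plus the symmetric term and a remainder $O(t_n^2/n)$. By Lemma A.5, the numerator is $\langle\eta_j,E_{jk}\rangle+O(t_n\sqrt\ell)=O(t_n^2)$. ∎

Let $Z^\circ$ be $Z$ with its columns rescaled so that $\|Z_j^\circ\|^2=n\Sigma_{0,jj}$. Define
$$\mathcal G_j=\bigl\{\|\beta_j-B_{0j}\|+|\log\sigma_j|\le C_1\sqrt{\ell/n}\bigr\},\qquad\mathcal G=\prod_j\mathcal G_j.$$

**Lemma A.7.** *For a large enough constant $C_1$, (10) implies*
$$P_j^{Z^\circ}(\mathcal G_j^c)\le e^{-10\ell}\ \text{ for all }j,\qquad Q^{Z^\circ}(\mathcal G^c)\le e^{-8\ell}.$$

*Proof.* On close pairs, $Z^{\circ\top}Z^\circ/n$ is within $C\sqrt{\ell/n}$ of $\Sigma_0$. The least squares fit $(\hat\beta_j,\hat\sigma_j)$ is therefore within $C\sqrt{\ell/n}$ of $(B_{0j},1)$.

Put $x=\log(\sigma_j/\hat\sigma_j)$, and let $S$ be the Gram matrix of the candidate parents divided by $n$. Its eigenvalues lie in $[c,C]$. The log-likelihood of node $j$ falls short of its maximum by
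$$n\Bigl(x+\frac{e^{-2x}-1}2\Bigr)+\frac n{2\sigma_j^2}(\beta_j-\hat\beta_j)^\top S(\beta_j-\hat\beta_j).$$
Outside $\mathcal G_j$ this shortfall is at least $cC_1^2\ell$. It is at least $cn|x|$ when $|x|\ge1$. It is at most $C\ell$ on the set where $\|\beta_j-B_{0j}\|$ and $|\log\sigma_j|$ are at most $n^{-1/2}$. By Assumption 3, that set has mass at least $e^{-C\ell}$ under $\Pi_j(d\beta_j)\,d\sigma_j/\sigma_j$.

For any fixed $C_2$, a large enough $C_1$ thus gives
$$\int_{\mathcal G_j^c}e^{C_2(1+|\log\sigma_j|)}\,dP_j^{Z^\circ}\le e^{-10\ell}.\tag{12}$$

Now let $A$ be the set of $j$ with $\xi_j\notin\mathcal G_j$. Replace these coordinates by arbitrary values in $\mathcal G_j$, obtaining $\xi'\in\mathcal G$. By Assumption 2, $B(\xi')\in\mathcal U$. By Assumptions 1 and 3,
$$|H(\xi)-H(\xi')|\le C_2\sum_{j\in A}(1+|\log\sigma_j|),$$
where $C_2$ depends only on $d$ and $K$. Integrating and using (12), the $Q^{Z^\circ}$-probability of a given nonempty $A$ is at most $(2e^{-10\ell})^{|A|}$. Summing over $A$ gives
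$$(1+2e^{-10\ell})^p-1\le e^{-8\ell}.\qquad∎$$

### A.7 Proof of Theorem 6.3

Call $B$ *good* if $\max_{j,k}|(B-B_0)_{jk}|\le C_3\sqrt{\ell/n}$. Choose $C_3$ so that $B(\xi)$ is good for all $\xi\in\mathcal G$.

*Step 1: Localization.* By Lemmas A.6 and A.7, the ideal step (6) from any $B\in\mathcal U$ ends at a good matrix with probability at least $1-2e^{-8\ell}$. By invariance, the posterior gives good matrices at least this probability.

The initial latent matrix of Algorithm 3 has law $\nu_I$, which is the case $B=0$ of Lemma A.6. Its least squares fit is therefore good with probability at least $1-e^{-10\ell}$.

*Step 2: From coefficients to latent matrices.* Let $B,B'$ be good and differ in $a$ rows. Apply (F2) to $\nu_{\Omega_B}$ and $\nu_{\Omega_{B'}}$, with columns as coordinates, and write $\Omega=\Omega_B$. By Lemma A.4 we may take $\Gamma_{jk}=|\Omega_{jk}|/\Omega_{jj}$ for $k\ne j$, and $\Gamma_{jj}=0$.

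The two precision matrices differ in at most $(d+1)a$ rows, by $O(\sqrt{\ell/n})$ in each entry. Also $\mathbb E\|Z_k'\|\le C\sqrt n$ by Lemma A.6. So (1) and Lemma A.4 show that the vector $e$ in (F2) has at most $(d+1)a$ nonzero entries, each at most $C\sqrt\ell$.

Symmetry of $\Omega$ gives $\sum_j\Omega_{jj}\Gamma_{jk}\le\theta\,\Omega_{kk}$. The entries of $\Gamma^ie$ therefore sum to at most $C\theta^ia\sqrt\ell$. The vectors $e,\Gamma e,\dots,\Gamma^{i-1}e$ are together supported on at most $Ca(d+1)^{2i}$ nodes. Choose the largest $i$ with $(d+1)^{2i}\le n^{1/12}$. The coupling of (F2) then satisfies
$$\sum_k\mathbb E\min\{\ell n^{-1/6},\|Z_k-Z_k'\|\}\le Ca\bigl(\ell n^{-1/12}+\theta^i\sqrt\ell\bigr)\le Ca\ell n^{-c_1},\tag{13}$$
where $c_1>0$ depends only on $d$ and $\theta$.

*Step 3: From latent matrices to coefficients.* Suppose $Z$ and $Z'$ satisfy (10), each with its own scales. Their sample correlations at a close pair $j,k$ differ by at most
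$$Cn^{-1/2}\min\bigl\{\ell n^{-1/6},\ \|Z_j-Z_j'\|+\|Z_k-Z_k'\|\bigr\}.$$
The first term comes from Lemma A.6. The second holds because all columns have norm at least $c\sqrt n$.

Apply (F2), with discrete metrics, to $Q^{Z^\circ}(\cdot\mid\mathcal G)$ and $Q^{Z'^\circ}(\cdot\mid\mathcal G)$. On $\mathcal G$ the constraint $B(\xi)\in\mathcal U$ holds automatically, and every $h_j$ is $O(\sqrt{\ell/n})$. So the influence coefficients are $O(\sqrt{\ell/n})$ and vanish off close pairs. Their row and column sums are at most $1/2$.

Suppose the correlations among node $j$ and its candidate parents change by at most $\eta$. Its log-likelihood then changes by a function whose oscillation on $\mathcal G_j$ is at most $C\sqrt{n\ell}\,\eta$. The same bound holds for the change in its full conditional, in total variation. Hence there is a coupling with
$$\mathbb E\,\#\{j:\xi_j\ne\xi_j'\}\le C\sqrt\ell\sum_k\min\{\ell n^{-1/6},\|Z_k-Z_k'\|\}.$$

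Each $\xi_j$ affects at most $d+1$ rows of $B(\xi)$. Combine this bound with (13), and discard an event of probability at most $Ce^{-8\ell}$. On the remaining event both new matrices are good. The expected number of differing rows, counted on that event, is at most
$$C\ell^{3/2}n^{-c_1}a\le a/2.$$

Iterate, with one chain started from the posterior and the other as in Algorithm 3. After $T=\lceil20\ell\rceil$ ideal steps they differ with probability at most $p2^{-T}+CTe^{-8\ell}\le\epsilon/2$.

*Step 4: The node updates.* Let $B$ be good and let $Z$ satisfy (10). By Lemma A.6, the columns of $Z$ and $Z^\circ$ differ by factors $1+O(n^{-1/4})$. Call $\xi_j$ *near* if $\|\beta_j-B_{0j}\|+|\log\sigma_j|\le Cn^{-1/4}$.

The starting value $\beta=B$, $\sigma=1$ is near at every node. By Lemma A.7 and rescaling, so is a draw from $Q^Z$, except with probability $e^{-8\ell}$. Each proposal is near except with probability $Ce^{-10\ell}$, since rescaling changes $\Pi_j$ by a bounded factor. Among near values the constraint is inactive, and every proposal is accepted with probability at least $1-Cn^{-1/4}$.

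Run a copy started from $Q^Z$, using the same proposals and the same uniform variables for acceptance. Condition on its start and all proposals being near. After an update at $j$, the copies can differ at $j$ only if both of the following hold:

- they previously differed at a node close to $j$;
- the uniform variable exceeds $1-Cn^{-1/4}$.

Each sweep therefore reduces the largest disagreement probability by at least one half. After $\lceil20\ell\rceil$ sweeps the law of $\xi$ is within $e^{-6\ell}$ of $Q^Z$.

Together with Theorem 6.2, this shows that an iteration from a good $B$ is within $Ce^{-6\ell}$ of the ideal step. Summing over the $T$ iterations proves the accuracy claim.

*Step 5: Cost.* On $\mathcal U$ we have $\kappa\le(1+\theta)/(1-\theta)$ and $s\le dp$. The latent draws and the required inner products thus cost at most $np\,\ell^C$ in expectation.

For Cauchy slabs, $h_j$ is explicit. To sample $P_j^Z$, replace the slab density by its maximum. This gives a mixture of at most $2^d$ normal–inverse-gamma laws, which can be sampled in $O(n)$ operations. Accept with probability $\prod_k(1+\beta_{jk}^2)^{-1}$.

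Under (10) the local Gram matrices, divided by $n$, have eigenvalues in $[c,C]$. The mean acceptance probability is then bounded below. Capping each draw at $C\ell$ trials adds at most $e^{-10\ell}$ to its error, and keeps the total cost within $np\,\ell^C$. ∎
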